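\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Branch Cuts for the Matrix Logarithm\\ by Small Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computing $\log(A)$ by its integral formula, on a classical or a quantum computer, requires the matrices $A+tI$, $t\ge0$, to be well conditioned. We determine, up to logarithmic factors, how far this can be achieved by perturbing the input. Every complex matrix $A$ with $\|A\|\le1$ is within $\epsilon$, in the spectral norm, of a complex matrix $B$ whose eigenvalues lie at distance $\Omega(\epsilon)$ from the real axis, whose resolvent on that axis is $O(\epsilon^{-3/2}\sqrt{\log(1/\epsilon)})$, and whose principal logarithm has norm $O(1/\epsilon)$. The constants do not depend on the dimension. None of the three exponents can be improved. The second remains optimal if the branch cut may be any curve, and the third if any logarithm is allowed. Our proof shows that $B$ exists but does not compute it. Given a block-encoding of $B$, Gauss-Legendre quadrature yields a block-encoding of $\log(B)$ with normalization and query complexity $\widetilde O(\epsilon^{-3/2})$.
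\end{abstract}

\section{Introduction}

Several quantum algorithms evaluate a matrix function by writing it as an integral of resolvents. Takahira et al.\ \cite{TOSU} used Cauchy's formula on a circle. For the principal logarithm, Zhang and Xiang \cite{ZX} used the formula
\begin{equation}\label{eq:log}
\log(A)=(A-I)\int_0^1[\tau(A-I)+I]^{-1}\,d\tau ,
\end{equation}
which holds when $A$ has no eigenvalue in $(-\infty,0]$ \cite[Theorem 11.1]{Higham}. They discretize the integral by the Gauss-Legendre rule and solve one block diagonal linear system. Their analysis assumes $\|A-I\|<1$, and its cost grows with $1/(1-\|A-I\|)$. The recent algorithm of Wang et al.\ \cite{WLCL} also assumes $\|A-I\|<1$, and the one in \cite{ODE} carries a condition parameter of the input.

Some hypothesis is needed for the exact logarithm. As a simple example, let $J_N$ be the nilpotent Jordan block of order $N$ and let $A=\frac14I+\frac12J_N$. The only eigenvalue is $1/4$, yet the corner entry of $\log(A)$ has modulus $2^{N-1}/(N-1)$. Davies \cite{Davies} proposed to meet such difficulties by perturbing the matrix before applying the function. Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS} proved that a perturbation of relative size $\epsilon$ can reduce the eigenvector condition number to $4N^{3/2}(1+1/\epsilon)$. Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS} showed that a random perturbation makes the resolvent on a suitable grid of lines polynomially bounded in $N/\epsilon$, and Colbrook \cite{Colbrook} gave a deterministic regularization with bounds of this type. When $N=2^n$, all these bounds are exponential in the number of qubits. Dimension-free regularization was already asked about by Davidson, Herrero and Salinas \cite{DHS}; see \cite[Section 5]{BKMS}.

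In this work, we ask how good a branch cut can be opened by a perturbation of size $\epsilon$, uniformly in $N$. The answer is given by the following two theorems.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. For every $N$, every $A\in\C^{N\times N}$ with $\|A\|\le1$, and every $0<\epsilon\le1/2$, there is $B\in\C^{N\times N}$ with $\|B-A\|\le\epsilon$ such that
\begin{enumerate}
\item[(a)] $B$ has no eigenvalue in the strip $|\im z|\le c\epsilon$, and $\|(B-zI)^{-1}\|\le C\epsilon^{-4}$ in this strip;
\item[(b)] $\|(B-tI)^{-1}\|\le C\epsilon^{-3/2}\sqrt{\log(1/\epsilon)}$ for all $t\in\R$;
\item[(c)] $\|\log(B)\|\le C/\epsilon$, and the spectral projectors of $B$ for the upper and lower half-planes have norm at most $C/\epsilon$.
\end{enumerate}
\end{theorem}

The width of the strip in (a) is optimal, as $A=0$ shows. (The bound $\epsilon^{-4}$ inside the strip is only auxiliary.) The exponents in (b) and (c) are also optimal.

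\begin{theorem}\label{th:lower}
There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for every $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] There is a $1$-sparse matrix $A$ of order $\lceil\epsilon^{-2}\rceil+1$, with $\|A\|\le1$ and $\|A^{-1}\|\le4$, such that for every $B$ with $\|B-A\|\le\epsilon$ there is $\rho\in[1/2,2/3]$ with
$$\sigma_{\min}(B-zI)\le C\epsilon^{3/2}\qquad\text{for all }|z|=\rho .$$
\item[(b)] There is a matrix $A$ with $\|A\|\le1$ such that every matrix $X$ with $\|e^X-A\|\le\epsilon$ satisfies
$$\|X\|\ge\frac{c}{\epsilon\log^3(1/\epsilon)} .$$
\end{enumerate}
\end{theorem}

Every curve from $0$ to $\infty$ meets the circle in (a), so no other choice of branch cut avoids the exponent $3/2$. Part (b) covers all logarithms, principal or not. Theorem \ref{th:main} is a finite-dimensional phenomenon: every operator close to the unilateral shift has Fredholm index $-1$, and so has no logarithm at all.

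We obtain $B$ by maximizing the sum of the distances of the eigenvalues from the real axis, minus two penalties. This sum is an integral of $\log|\det(B-tI)|$ over $t$. The idea of maximizing a product of polynomials in order to stay away from their zeros comes from Ortega-Moreno's proof \cite{OM} of Ball's complex plank theorem \cite{Ball}, and from its extension by Glazyrin, Karasev and Polyanskii \cite{GKP}. Our first penalty is quadratic, and by itself it leads only to a resolvent bound of order $\epsilon^{-2}$. The second is the log-determinant barrier of the spectral norm ball. The gradient of the eigenvalue sum is an involution, and the curvature of the barrier at the maximizer is governed by an inner product in which this involution is unitary. This opens a strip of width proportional to $\epsilon$ and leads to the exponent $3/2$.

We now fix notation. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral (or Euclidean) and Frobenius norms, and $\sigma_{\min}$ is the least singular value. A matrix is $1$-sparse if each row and column has at most one nonzero entry. We write $|S|$ for the Lebesgue measure of $S\subset\R$, and $\log^+x=\max(\log x,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\widetilde O$ hides logarithmic factors in $1/\epsilon$ and in the inverse accuracy.

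Section \ref{sec:def} defines the perturbation. Section \ref{sec:res} estimates its size and the resolvent, and proves Theorem \ref{th:main}. Section \ref{sec:lower} proves Theorem \ref{th:lower}. Section \ref{sec:alg} derives the complexity of the quantum algorithm for $\log(B)$, and Section \ref{sec:con} concludes.

\section{Perturbation by integral formula}\label{sec:def}

For $B\in\C^{N\times N}$ with eigenvalues $\lambda_1,\dots,\lambda_N$, counted with multiplicity, put
$$F(B)=\sum_{j=1}^N|\im\lambda_j| .$$
The function $F$ is continuous, and $0\le F(B)\le N\|B\|$. For vectors $u,v$ we write
$$r_{u,v}(z)=v^\dagger(B-zI)^{-1}u .$$
This is a rational function of $z$ that vanishes at infinity. The next lemma expresses the average effect of a rank-one perturbation on $F$ through this function.

\begin{lemma}\label{lem:jensen}
For all $B$, $u$, $v$ and all $\rho>0$,
\begin{equation}\label{eq:jensen}
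\frac1{2\pi}\int_0^{2\pi}F(B+\rho e^{\ii\theta}uv^\dagger)\,d\theta-F(B)
=\frac1\pi\int_\R\log^+\big(\rho|r_{u,v}(t)|\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
We start from the elementary identity
$$\lim_{T\to\infty}\int_{-T}^T\log|1-\lambda/t|\,dt=\pi|\im\lambda|,\qquad\lambda\in\C .$$
Sum it over the eigenvalues of $B+suv^\dagger$, of $B-suv^\dagger$ and of $B$. Since
$$\det(B+suv^\dagger-tI)=\det(B-tI)\,\big(1+s\,r_{u,v}(t)\big),$$
we obtain
$$F(B+suv^\dagger)+F(B-suv^\dagger)-2F(B)=\frac1\pi\int_\R\log|1-s^2r_{u,v}(t)^2|\,dt .$$
Now average over the circle $|s|=\rho$. The integrand is bounded above by the integrable function $\log(1+\rho^2|r_{u,v}(t)|^2)$, so the two integrals may be interchanged. By Jensen's formula, the circle average of the integrand is $2\log^+(\rho|r_{u,v}(t)|)$.
\end{proof}

\begin{definition}\label{def:B}
Let $\|A\|\le1$, $0<\epsilon\le1/2$ and $\delta=\epsilon/10$. For $E,Z\in\C^{N\times N}$ with $\|Z\|<1$, let
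\begin{equation}\label{eq:Phi}
\Phi(E,Z)=F(A+E+\delta Z)-\frac1{2\delta^2}\|E\|_F^2+\frac\delta2\log\det(I-Z^\dagger Z).
\end{equation}
We fix a pair $(E,Z)$ at which $\Phi$ attains its global maximum, and set
$$B=A+E+\delta Z .$$
\end{definition}

The maximum exists because $\Phi$ is continuous and tends to $-\infty$ as $\|E\|\to\infty$ or $\|Z\|\to1$. The matrices $E$, $Z$ and $B$ stay fixed throughout Section \ref{sec:res}.

\section{Resolvent estimates}\label{sec:res}

\subsection{The size of the perturbation}

We first vary $E$ alone.

\begin{lemma}\label{lem:weak}
The matrix $B$ has no real eigenvalue. For unit vectors $u,v$, for all $\beta>0$ and for all measurable $S\subset\R$,
\begin{equation}\label{eq:weak}
\big|\{t\in\R:|r_{u,v}(t)|>\beta\}\big|\le\frac{12}{\delta^2\beta^2},
\qquad
\int_S|r_{u,v}(t)|\,dt\le\frac{7\sqrt{|S|}}{\delta}.
\end{equation}
\end{lemma}

\begin{proof}
The average of $\|E+suv^\dagger\|_F^2$ over $|s|=\rho$ is $\|E\|_F^2+\rho^2$. Hence maximality and Lemma \ref{lem:jensen} give
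$$\frac1\pi\int_\R\log^+\big(\rho|r_{u,v}(t)|\big)\,dt\le\frac{\rho^2}{2\delta^2}.$$
Take $\rho=e/\beta$. The integrand is at least $1$ where $|r_{u,v}|>\beta$, and $\pi e^2/2<12$. This proves the first inequality. The second follows from
$$\int_S|r_{u,v}|\,dt\le\int_0^\infty\min\Big(|S|,\frac{12}{\delta^2\beta^2}\Big)d\beta=\frac{2\sqrt{12|S|}}\delta .$$
If $B$ had a real eigenvalue, some $r_{u,v}$ would have a real pole. The set $\{|r_{u,v}|>\beta\}$ would then have measure at least a positive multiple of $1/\beta$ for large $\beta$, contradicting the first inequality.
\end{proof}

Let $P_+$ and $P_-$ be the spectral projectors of $B$ for the open upper and lower half-planes. By Lemma \ref{lem:weak}, $P_++P_-=I$. Put
$$G=P_+-P_- ,$$
so that $G^2=I$ and $GB=BG$.

\begin{lemma}\label{lem:first}
We have
\begin{equation}\label{eq:first}
E^\dagger=-\ii\delta^2G,\qquad (I-Z^\dagger Z)^{-1}Z^\dagger=-\ii G .
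\end{equation}
Moreover, $\|G\|\le6/\delta$, $\|B-A\|\le\epsilon$ and $\|B\|\le2$.
\end{lemma}

\begin{proof}
Let $g(z)=z$ for $\im z>0$ and $g(z)=-z$ for $\im z<0$. For $B'$ near $B$ we have $F(B')=\im\tr g(B')$. Therefore $F$ is differentiable at $B$, and its derivative in the direction $H$ is $\im\tr(g'(B)H)=\re\tr(-\ii GH)$. The derivatives of the second and third terms of \eqref{eq:Phi} in the direction $H$ are
$$-\delta^{-2}\re\tr(E^\dagger H)\qquad\text{and}\qquad-\delta\re\tr\big((I-Z^\dagger Z)^{-1}Z^\dagger H\big).$$
Setting the two partial derivatives of $\Phi$ equal to zero gives \eqref{eq:first}.

Next we use the integral formula
$$G=\frac\ii\pi\lim_{T\to\infty}\int_{-T}^T(B-tI)^{-1}dt .$$
Let $b=\|B\|$. By Lemma \ref{lem:weak}, the integral over $[-2b,2b]$ has norm at most $14\sqrt b/\delta$. In the remaining part we combine $t$ with $-t$, which bounds its norm by
$$\int_{2b}^\infty\|2B(B^2-t^2I)^{-1}\|\,dt\le\int_{2b}^\infty\frac{2b}{t^2-b^2}\,dt=\log3 .$$
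Thus $\|G\|\le5\sqrt b/\delta+1$. Since $\|E\|=\delta^2\|G\|$ and $\delta\le1/20$,
$$b\le1+\delta+\delta^2+5\delta\sqrt b\le1.0525+0.25\sqrt b .$$
It follows that $\sqrt b\le1.16$. Hence $\|G\|\le6/\delta$ and $\|B-A\|\le\delta+6\delta\le\epsilon$.
\end{proof}

\subsection{An inner product adapted to the barrier}

Write the polar decomposition of $G$ as
$$G=QW,\qquad W=(G^\dagger G)^{1/2},\qquad Q\text{ unitary}.$$
Since $G^{-1}=G$, we have $GG^\dagger=(G^\dagger G)^{-1}$, and so $QWQ^\dagger=W^{-1}$. The relation $G^2=I$ also gives $QWQ=W^{-1}$. Comparing the two,
\begin{equation}\label{eq:Q}
Q=Q^\dagger,\qquad QW=W^{-1}Q,\qquad\|W\|=\|W^{-1}\|=\|G\|\le6/\delta .
\end{equation}
We now vary $Z$. For the vectors considered in the next lemma, the resulting bound contains $\delta^{-1}$ where \eqref{eq:weak} contains $\delta^{-2}$.

\begin{lemma}\label{lem:barrier}
Let $u^\dagger(I+W)u\le1$ and $v^\dagger(I+W^{-1})v\le1$. Then
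\begin{equation}\label{eq:weak2}
\big|\{t\in\R:|r_{u,v}(t)|>\beta\}\big|\le\frac{47}{\delta\beta^2}\qquad\text{for all }\beta\ge\frac{11}\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=U\Sigma V^\dagger$ be a singular value decomposition, and let $\Gamma=\Sigma(I-\Sigma^2)^{-1}$. By \eqref{eq:first}, $G=\ii V\Gamma U^\dagger$. Hence $W=U\Gamma U^\dagger$ and $W^{-1}=(GG^\dagger)^{1/2}=V\Gamma V^\dagger$. As $(I-\Sigma^2)^{-1}=(I+\Sigma)^{-1}+\Gamma\le I+\Gamma$, we obtain
\begin{equation}\label{eq:curv}
(I-ZZ^\dagger)^{-1}\le I+W,\qquad(I-Z^\dagger Z)^{-1}\le I+W^{-1}.
\end{equation}
Consider the matrix
$$D=\begin{pmatrix}I&Z\\Z^\dagger&I\end{pmatrix}.$$
It is positive definite exactly when $\|Z\|<1$, and $\det D=\det(I-Z^\dagger Z)$. The diagonal blocks of $D^{-1}$ are the two left-hand sides in \eqref{eq:curv}. Therefore the vectors
$$p=D^{-1/2}\begin{pmatrix}u\\0\end{pmatrix},\qquad q=D^{-1/2}\begin{pmatrix}0\\v\end{pmatrix}$$
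have norm at most $1$. Replacing $Z$ by $Z+suv^\dagger$ replaces $D$ by $D^{1/2}(I+Y_s)D^{1/2}$, where
$$Y_s=s\,pq^\dagger+\bar s\,qp^\dagger,\qquad\|Y_s\|_F\le2|s| .$$
Let $|s|=\rho\le1/4$. Then $\|Y_s\|\le1/2$, so the new $Z$ is admissible. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\log\det(I+Y_s)\ge\tr Y_s-4\rho^2,$$
and $\tr Y_s$ has average zero on the circle. The matrix $B$ changes by $\delta s\,uv^\dagger$. Maximality and Lemma \ref{lem:jensen} now yield
$$\frac1\pi\int_\R\log^+\big(\delta\rho|r_{u,v}(t)|\big)\,dt\le2\delta\rho^2 .$$
Take $\rho=e/(\delta\beta)$, which is at most $1/4$, and note that $2\pi e^2<47$.
\end{proof}

Put $\widehat B=W^{1/2}BW^{-1/2}$. By \eqref{eq:Q},
$$W^{1/2}GW^{-1/2}=W^{1/2}QW^{1/2}=Q .$$
So the spectral projectors of $\widehat B$ for the two half-planes are the \emph{orthogonal} projectors $\widehat P_\pm=(I\pm Q)/2$. Let $\widehat B_\pm$ be the restriction of $\widehat B$ to the range of $\widehat P_\pm$. The next lemma shows that the vectors allowed in Lemma \ref{lem:barrier} suffice to test every matrix element of these restrictions.

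\begin{lemma}\label{lem:test}
Fix a sign, and let $x,y$ be unit vectors in the range of $\widehat P_\pm$. There are $u,v$ satisfying the hypotheses of Lemma \ref{lem:barrier} such that
$$v^\dagger P_\pm(B-zI)^{-1}u=\tfrac14\,y^\dagger(\widehat B_\pm-zI)^{-1}x$$
as rational functions of $z$.
\end{lemma}

\begin{proof}
Write $x=x_>+x_=+x_<$ according to the spectral subspaces of $W$ for eigenvalues greater than, equal to, and less than $1$. By \eqref{eq:Q}, $Q$ exchanges the first and third subspaces and preserves the second. Since $Qx=\pm x$, we have $Qx_>=\pm x_<$ and $Qx_==\pm x_=$. In particular $\|x_>\|=\|x_<\|$. Decompose $y$ in the same way, and put
$$\tilde x=2x_>+x_=,\qquad\tilde y=2y_<+y_= .$$
Then $\widehat P_\pm\tilde x=x$, $\widehat P_\pm\tilde y=y$, and $\|\tilde x\|^2,\|\tilde y\|^2\le2$. Let $u=\frac12W^{-1/2}\tilde x$ and $v=\frac12W^{1/2}\tilde y$. Because $W\ge I$ on the subspace containing $\tilde x$, and $W\le I$ on the one containing $\tilde y$,
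$$u^\dagger(I+W)u=\tfrac14\tilde x^\dagger(W^{-1}+I)\tilde x\le1,\qquad
v^\dagger(I+W^{-1})v=\tfrac14\tilde y^\dagger(W+I)\tilde y\le1 .$$
Finally, $v^\dagger P_\pm(B-zI)^{-1}u=\frac14\tilde y^\dagger\widehat P_\pm(\widehat B-zI)^{-1}\tilde x$. This is the required function, since $\widehat P_\pm$ is an orthogonal projector that commutes with $\widehat B$.
\end{proof}

\subsection{The spectral gap}

\begin{lemma}\label{lem:gap}
Let $d=2^{-16}\delta$. Then $B$ has no eigenvalue in the strip $|\im w|\le2d$, and in this strip $\|(B-wI)^{-1}\|\le C\delta^{-4}$.
\end{lemma}

\begin{proof}
We treat $\widehat B_+$. The argument for $\widehat B_-$ is the same, with the half-planes exchanged. Let $\im z=-d$. Take unit vectors $x,y$ in the range of $\widehat P_+$, and let $u,v$ be given by Lemma \ref{lem:test}. Write
$$r_{u,v}=r_++r_-,\qquad r_\pm(z)=v^\dagger P_\pm(B-zI)^{-1}u .$$
The poles of $r_+$ lie in the upper half-plane, and those of $r_-$ in the lower one. Closing the contour downwards for $r_+$ and upwards for $r_-$ gives
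$$r_+'(z)=-\frac1{2\pi\ii}\int_\R\frac{r_{u,v}(t)}{(t-z)^2}\,dt .$$
Let $\beta=4/\sqrt{\delta d}=2^{10}/\delta$. Integrating \eqref{eq:weak2} over the levels above $\beta$, we find
$$\int_\R\max\big(|r_{u,v}(t)|-\beta,\,0\big)\,dt\le\frac{47}{\delta\beta}.$$
Since $\int_\R|t-z|^{-2}dt=\pi/d$ and $|t-z|\ge d$, it follows that
$$|r_+'(z)|\le\frac1{2\pi}\Big(\frac{\pi\beta}d+\frac{47}{\delta\beta d^2}\Big)\le\frac4{\delta^{1/2}d^{3/2}} .$$
By Lemma \ref{lem:test}, $r_+'(z)=\frac14y^\dagger T^2x$ with $T=(\widehat B_+-zI)^{-1}$. As $x$ and $y$ are arbitrary,
\begin{equation}\label{eq:square}
\|T^2\|\le\frac{16}{\delta^{1/2}d^{3/2}}=\frac1{(4d)^2}.
\end{equation}

Now let $|\im w|\le2d$. If $|\re w|\ge4$, the assertion follows from $\|B\|\le2$. Otherwise take $z=\re w-\ii d$, so that $|w-z|\le3d$. By \eqref{eq:Q}, $\|\widehat B\|\le12/\delta$, and hence
$$\|T\|=\|(\widehat B_+-zI)T^2\|\le C\delta^{-3}.$$
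By \eqref{eq:square}, the series
$$(\widehat B_+-wI)^{-1}=\big(T+(w-z)T^2\big)\sum_{j\ge0}(w-z)^{2j}T^{2j}$$
converges, and its norm is at most $C\delta^{-3}$. The same bound holds for $\widehat B_-$, and therefore for their orthogonal direct sum $\widehat B$. Passing back to $B$ multiplies the bound by at most $\|W^{1/2}\|\|W^{-1/2}\|\le6/\delta$.
\end{proof}

We can now combine the two estimates. Lemma \ref{lem:gap} prevents narrow peaks of the resolvent on the axis, and Lemma \ref{lem:weak} limits the height of wide ones.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $B$ be as in Definition \ref{def:B}. Lemma \ref{lem:first} gives $\|B-A\|\le\epsilon$, and Lemma \ref{lem:gap} gives (a).

For (b), let $u,v$ be unit vectors, $r=r_{u,v}$ and $m=\max_{t\in\R}|r(t)|$. We may assume $m\ge1$. By Lemma \ref{lem:gap}, $|r|\le\Lambda:=C\delta^{-4}$ in the strip $|\im w|\le2d$, where we take $C\ge1$. The three-lines theorem, applied to each half of the strip, gives
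$$|r(w)|\le m\Lambda^{|\im w|/(2d)} .$$
Thus $|r|\le em$ for $|\im w|\le\ell:=2d/\log\Lambda$. By Cauchy's estimate, $|r'|\le em/\ell$ on the real axis. Hence $|r|>m/2$ on an open interval of length $\ell/e$ centred at a point where $|r|=m$. From \eqref{eq:weak} we obtain
$$\frac\ell e\le\frac{48}{\delta^2m^2},\qquad\text{that is,}\qquad m^2\le\frac{24e\log\Lambda}{d\,\delta^2}\le C\delta^{-3}\log(1/\delta).$$
This proves (b).

For (c), the projectors $P_\pm=(I\pm G)/2$ are bounded by Lemma \ref{lem:first}. The substitution $\tau=1/(1+t)$ in \eqref{eq:log} gives
$$\log(B)=(B-I)\int_0^\infty(B+tI)^{-1}\frac{dt}{1+t}.$$
By \eqref{eq:weak}, the integral over $[0,4]$ has norm at most $14/\delta$. The rest has norm at most $\int_4^\infty(t-2)^{-1}(t+1)^{-1}dt\le1$. Therefore $\|\log(B)\|\le3(14/\delta+1)\le450/\epsilon$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The resolvent on a branch cut}

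We use a weighted cyclic shift whose weights increase slowly and then drop at once. Wave packets for matrices with slowly varying entries were studied by Trefethen and Chapman \cite{TC}. In our example the approximate right null vector of $A-zI$ stays near the drop, whereas the left one moves as $|z|$ varies. A single small perturbation cannot couple them strongly for all $|z|$.

\begin{proof}[Proof of Theorem \ref{th:lower}(a)]
Let $\epsilon\le10^{-4}$ and $N=\lceil\epsilon^{-2}\rceil+1$. With indices taken modulo $N$, define
$$Ae_j=a_je_{j+1},\qquad a_j=\frac14+\frac{3j}{4(N-1)},\qquad0\le j\le N-1 .$$
Then $\|A\|=1$, $\|A^{-1}\|=4$, and $a_j-a_{j-1}\le\frac34\epsilon^2$ for every $j$, including $j=0$. Let $B=A+E$ with $\|E\|\le\epsilon$, and let $|z|=\rho\in[1/2,2/3]$.

We first construct an approximate null vector of $A-zI$. Put $k=\lfloor(N-1)/6\rfloor$. Define $x$ by $x_0=1$ and $a_{j-1}x_{j-1}=zx_j$ for $-k<j\le k$, with all other coordinates zero. We have $a_j\le3/8$ for $0\le j\le k$, and $a_{-j}\ge7/8$ for $1\le j\le k$. Therefore
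\begin{equation}\label{eq:x}
|x_j|\le(4/5)^{|j|}\quad(|j|\le k),\qquad\|(A-zI)x\|\le2(4/5)^k\le C\epsilon^{3/2}.
\end{equation}
The coordinates of $Ex$ satisfy
$$|(Ex)_j|\le\gamma_j:=\sum_{|l|\le k}(4/5)^{|l|}|E_{jl}| .$$
The vector $\gamma$ does not depend on $z$. Each column of $E$ has norm at most $\epsilon$, so $\|\gamma\|\le9\epsilon$.

Next, for any vector $y$,
$$|a_jy_{j+1}-\bar zy_j|^2\ge a_j(a_j-\rho)|y_{j+1}|^2-\rho(a_j-\rho)|y_j|^2 .$$
Summing over $j$ gives
$$\|(A-zI)^\dagger y\|^2\ge\sum_j\big[(a_{j-1}-\rho)^2-\rho(a_j-a_{j-1})\big]|y_j|^2 .$$
Since $\rho(a_j-a_{j-1})\le\epsilon^2/2$, we conclude that
\begin{equation}\label{eq:H}
H:=(A-zI)(A-zI)^\dagger+\epsilon^2I\ \ge\ \diag\big((a_{j-1}-\rho)^2+\epsilon^2/2\big).
\end{equation}

We correct $x$ by a regularized least squares step. Let $y=H^{-1}Ex$ and $\xi=-(A-zI)^\dagger y$. Then $(A-zI)\xi+Ex=\epsilon^2y$. Inverting \eqref{eq:H}, we get
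$$\|\xi\|^2+\epsilon^2\|y\|^2=(Ex)^\dagger H^{-1}Ex\le q(\rho):=\sum_j\frac{\gamma_j^2}{(a_{j-1}-\rho)^2+\epsilon^2/2}.$$
Now $\int_\R q(\rho)\,d\rho=\pi\sqrt2\,\|\gamma\|^2/\epsilon\le360\epsilon$. So there is $\rho\in[1/2,2/3]$ with $q(\rho)\le2160\epsilon<1/4$. For every $z$ of this modulus, $\|x+\xi\|\ge1/2$, and by \eqref{eq:x},
$$\|(B-zI)(x+\xi)\|=\|(A-zI)x+\epsilon^2y+E\xi\|\le C\epsilon^{3/2}+2\epsilon\sqrt{q(\rho)}\le C\epsilon^{3/2}.\qedhere$$
\end{proof}

\subsection{The norm of a logarithm}

The real part of $\log\lambda$ does not depend on the branch. We show that a logarithm of small norm would give a harmonic polynomial that approximates $\log|\lambda|$ both near the unit circle and near its centre.

\begin{proof}[Proof of Theorem \ref{th:lower}(b)]
Let $k$ be the largest integer with $240k^22^k\epsilon\le1$, and let $n=20k^2$. By taking $\epsilon_0$ small we may assume that $k$ is large. Index the coordinates by $0,\dots,n$, and define $L$ by
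$$Lv=(v_1,v_2,\dots,v_n,v_1)^T .$$
Then $L=TL_0T^{-1}$, where $T=I+e_0e_n^T$ and $L_0$ is the direct sum of the $1\times1$ zero matrix and the cyclic shift of order $n$. Put
$$S=\diag\big(2^{-\min(j,k)}\big)_{j=0}^n,\qquad A_0=SLS^{-1},\qquad A=A_0/3 .$$
Thus $(A_0v)_j=2v_{j+1}$ for $j<k$, $(A_0v)_j=v_{j+1}$ for $k\le j<n$, and $(A_0v)_n=2^{1-k}v_1$. In particular $\|A\|\le1$. The eigenvalues of $A_0$ are $0$ and the $n$-th roots of unity. Since $L_0$ is normal, $A_0$ has an eigenvector matrix with condition number at most $4\cdot2^k$.

Suppose that $\|e^X-A\|\le\epsilon$. Let $X_0=X+(\log3)I$ and $B_0=e^{X_0}$, so that $\|B_0-A_0\|\le3\epsilon$. We have $12\cdot2^k\epsilon\le1/n$. By the Bauer-Fike theorem and continuity, each of the $n+1$ disjoint closed discs of radius $1/n$ about the eigenvalues of $A_0$ contains exactly one eigenvalue of $B_0$, which is simple.

Let $B_0v=\lambda v$ with $\|v\|=1$. Then $|\lambda|\le1+1/n$, and
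$$|2v_{j+1}-\lambda v_j|\le3\epsilon\quad(j<k),\qquad|v_{j+1}-\lambda v_j|\le3\epsilon\quad(k\le j<n).$$
The first recurrence gives $|v_j-(\lambda/2)^jv_0|\le4\epsilon$ for $j\le k$. As $|\lambda|^n\le e$ and $n\epsilon\le2^{-k}$, the second gives $|v_j|\le C2^{-k}$ for $j\ge k$. Let $x_\lambda$ have coordinates $(\lambda/2)^j$ for $j<k$ and $0$ for $j\ge k$. We have shown that
$$\|v-v_0x_\lambda\|\le Ck2^{-k}.$$
Since $\|x_\lambda\|\le2$ and $k$ is large, $|v_0|\ge1/3$.

The matrix $X_0$ commutes with $B_0$, and $\lambda$ is simple. So $X_0v=\mu v$ with $e^\mu=\lambda$. Consider the polynomial
$$f(z)=\sum_{j<k}(X_0)_{0j}(z/2)^j .$$
Taking coordinate $0$ in $X_0v=\mu v$ and dividing by $v_0$, we obtain, for every eigenvalue $\lambda$ of $B_0$,
\begin{equation}\label{eq:harm}
\big|\re f(\lambda)-\log|\lambda|\big|\le\Delta:=Ck2^{-k}\|X_0\| .
\end{equation}

We claim that $\Delta>1/2$. Suppose not, and let $m=\max_{|z|\le1}|\re f(z)|$. This maximum is attained on the unit circle. Each nonconstant coefficient of $f$ has modulus at most $2m$, so $|f'(z)|\le2k^2m$ for $|z|\le1+1/n$. By \eqref{eq:harm}, $|\re f|\le1$ at the $n$ eigenvalues near the unit circle, and every point of the circle is within $5/n$ of one of them. Hence $m\le1+10k^2m/n$, which gives $m\le2$. At the remaining eigenvalue $|\lambda|\le1/n$, so \eqref{eq:harm} gives $\log n\le5/2$. This is false because $n\ge20$.

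Therefore $\|X_0\|\ge c2^k/k$. By the choice of $k$, we have $2^k\ge c/(\epsilon k^2)$ and $k\le\log_2(1/\epsilon)$. The assertion follows from $\|X\|\ge\|X_0\|-\log3$.
\end{proof}

\section{Quantum algorithm}\label{sec:alg}

In this section, $B$ is the matrix of Theorem \ref{th:main}, and $\kappa=\epsilon^{-3/2}\sqrt{\log(1/\epsilon)}$. We follow the quadrature scheme of \cite{ZX}. Let $\tau_j\in(0,1)$ and $\omega_j>0$ be the nodes and weights of the $M$-point Gauss-Legendre rule on $[0,1]$, so that $\sum_j\omega_j=1$. Put
$$h(\tau)=[\tau(B-I)+I]^{-1},\qquad f_M(B)=(B-I)\sum_{j=1}^M\omega_jh(\tau_j),$$
and let $\boldsymbol B$ be the block diagonal matrix with blocks $\tau_j(B-I)+I$.

\subsection{The condition number and the quadrature error}

\begin{lemma}\label{lem:quad}
We have $\|\boldsymbol B\|\le2$ and $\|\boldsymbol B^{-1}\|\le C\kappa$ for every $M$. Moreover,
$$\|f_M(B)-\log(B)\|\le C\epsilon^{-5}e^{-c\epsilon M}.$$
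\end{lemma}

\begin{proof}
The first bound follows from $\|B\|\le2$. For complex $\tau$ with $|\tau|\le1/6$, the Neumann series gives $\|h(\tau)\|\le2$. For $|\tau|>1/6$,
$$h(\tau)=\tau^{-1}(B-zI)^{-1},\qquad z=1-1/\tau,\qquad|\im z|\le36|\im\tau| .$$
Theorem \ref{th:main}(b) therefore gives $\|h(\tau)\|\le C\kappa$ for real $\tau$. By Theorem \ref{th:main}(a), $h$ is analytic and bounded by $C\epsilon^{-4}$ in a strip $|\im\tau|\le c\epsilon$. This strip contains a Bernstein ellipse for $[0,1]$ with parameter $R=1+c'\epsilon$, where $c'>0$ is absolute.

A scalar function that is analytic and bounded by $K$ in this ellipse is approximated on $[0,1]$ by a polynomial of degree $p$ with error at most $2KR^{-p}/(R-1)$ \cite[Theorem 8.2]{ATAP}. The quadrature rule has positive weights and is exact in degree $p=2M-1$, so its error is at most twice this quantity. Apply this to $v^\dagger h(\tau)u$ for unit vectors $u,v$, and use \eqref{eq:log}.
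\end{proof}

\begin{remark}
For the matrix in Theorem \ref{th:lower}(a), every perturbation of size $\epsilon$ makes the integrand of \eqref{eq:log} singular, or of norm at least $c\epsilon^{-3/2}$, at the point $\tau=1/(1+\rho)$. Thus the uniform bound on the integrand used above is optimal up to the factor $\sqrt{\log(1/\epsilon)}$.
\end{remark}

\subsection{Total complexity}

A unitary $U$ is a block-encoding of $T$ if $(\langle0^a|\otimes I)U(|0^a\rangle\otimes I)=T$ for some number $a$ of ancilla qubits. Queries to $U$ include its inverse and its controlled versions. We use the following result \cite[Theorem 41]{GSLW}. If all singular values of $T$ lie in $[\sigma,1]$ and $0<\eta'\le\sigma\le1/2$, then $O(\sigma^{-1}\log(1/\eta'))$ queries to $U$ give a block-encoding of a matrix within $\eta'$ of $\frac\sigma2T^{-1}$.

\begin{theorem}\label{th:alg}
Let $B$ be as in Theorem \ref{th:main}, and assume that a block-encoding $U_B$ of $B/2$ is given. Let $0<\eta\le1/2$. Using
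$$M=O\Big(\frac1\epsilon\log\frac1{\epsilon\eta}\Big)\ \text{nodes}\qquad\text{and}\qquad O\Big(\kappa\log\frac\kappa\eta\Big)\ \text{queries to }U_B,$$
one can implement a block-encoding of $X/\alpha$, where $\alpha=O(\kappa)$ and $\|X-\log(B)\|\le\eta$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:quad}, we can choose $M$ of the stated size with $\|f_M(B)-\log(B)\|\le\eta/2$, and $K=O(\kappa)$ with $K\ge\max(1,\|\boldsymbol B^{-1}\|)$.

\textbf{Step 1.} Controlled on an index register $|j\rangle$, form the linear combination $\tau_j(B/2)+\frac12(1-\tau_j)I$. Its coefficients are nonnegative with sum at most $1$, so one query to $U_B$ gives a block-encoding of $\boldsymbol B/2$.

\textbf{Step 2.} Apply the inversion result with $\sigma=1/(2K)$ and $\eta'=\eta/(12K)$. This block-encodes $\boldsymbol B^{-1}/(2K)$ within $\eta'$, using $O(K\log(K/\eta))$ queries.

\textbf{Step 3.} Prepare the index register in the state $\sum_j\sqrt{\omega_j}\,|j\rangle$ before Step 2, and undo the preparation afterwards. Then multiply by a block-encoding of $(B-I)/3$, which costs one more query.

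The resulting block is within $\eta'$ of $f_M(B)/(6K)$. The theorem follows with $\alpha=6K$.
\end{proof}

If $\eta\le\frac12\|\log(B)|b\rangle\|$, then $O(\kappa/\|\log(B)|b\rangle\|)$ rounds of amplitude amplification \cite{BHMT} prepare the state proportional to $\log(B)|b\rangle$ with constant probability and error at most $2\eta/\|\log(B)|b\rangle\|$.

\begin{remark}
Theorem \ref{th:alg} assumes an oracle for $B$, and we do not construct it from an oracle for $A$. No continuous rule can choose $B$ from $A$. Indeed, for $N=1$ the imaginary part of $B$ must change sign as $A$ moves from $-\ii$ to $\ii$.
\end{remark}

\section{Conclusion}\label{sec:con}

A perturbation of norm $\epsilon$ opens a branch cut for every matrix of norm at most one, with bounds independent of the dimension. In the worst case, the best attainable spectral gap is of order $\epsilon$. Up to logarithmic factors, the best attainable resolvent bound on the cut is $\epsilon^{-3/2}$, and the least attainable norm of a logarithm is $\epsilon^{-1}$. These bounds replace the hypothesis $\|A-I\|<1$ in the analysis of the Gauss-Legendre algorithm, provided that one accepts a backward error and has access to the perturbed matrix.

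Several questions remain. We do not know whether the logarithmic factors in Theorems \ref{th:main} and \ref{th:lower} are necessary. The matrix $B$ is defined by a nonconvex maximization, is complex even when $A$ is real, and need not be sparse; the cost of finding a suitable $B$ is not addressed here. Finally, Theorem \ref{th:lower} concerns conditioning and norms, and it does not show that the query complexity in Theorem \ref{th:alg} is optimal among all quantum algorithms.

\begin{thebibliography}{99}

\bibitem{Ball} K. Ball, The complex plank problem, \emph{Bull. London Math. Soc.} 33 (2001), 433--442.

\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, arXiv:1912.08805.

\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, arXiv:1906.11819.

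\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, \emph{Contemp. Math.} 305 (2002), 53--74.

\bibitem{Colbrook} M. J. Colbrook, Deterministic regularisation of the nonsymmetric eigenproblem, arXiv:2611.28614.

\bibitem{DHS} K. R. Davidson, D. A. Herrero and N. Salinas, Quasidiagonal operators, approximation, and $C^*$-algebras, \emph{Indiana Univ. Math. J.} 38 (1989), 973--998.

\bibitem{Davies} E. B. Davies, Approximate diagonalization, \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 1051--1064.

\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics, arXiv:1806.01838.

\bibitem{GKP} A. Glazyrin, R. Karasev and A. Polyanskii, Covering by planks and avoiding zeros of polynomials, arXiv:2112.05382.

\bibitem{Higham} N. J. Higham, \emph{Functions of Matrices: Theory and Computation}, SIAM, 2008.

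\bibitem{OM} O. Ortega-Moreno, The complex plank problem, revisited, arXiv:2111.03961.

\bibitem{ODE} Quantum differential equation learning with applications to neural ODEs, arXiv:2612.17573, Theorem 34.

\bibitem{TOSU} S. Takahira, A. Ohashi, T. Sogabe and T. S. Usuda, Quantum algorithm for matrix functions by Cauchy's integral formula, \emph{Quantum Inf. Comput.} 20 (2020), 14--36.

\bibitem{ATAP} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.

\bibitem{TC} L. N. Trefethen and S. J. Chapman, Wave packet pseudomodes of twisted Toeplitz matrices, \emph{Comm. Pure Appl. Math.} 57 (2004), 1233--1264.

\bibitem{WLCL} Y. Wang, Y. Liang, H. Chen and J.-P. Liu, Optimal quantum eigenvalue transformation via linear combinations of Hermitian matrices, arXiv:2607.25812.

\bibitem{ZX} S. Zhang and H. Xiang, Quantum algorithm for matrix logarithm by integral formula, arXiv preprint, November 2021.

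\end{thebibliography}

\end{document}
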